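\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Strict Inclusion for a Family of Convex Fairness Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(\varepsilon,p)$-fairness models limit the dispersion of a vector of
decision variables by comparing its $\ell_p$-norm with its $\ell_1$-norm.
Bhadoriya, Deka and Sundar proved that, for each $\varepsilon\in(0,1)$, the
feasible set shrinks strictly as $p\geqslant2$ grows. Their proof differentiates
in $p$ and determines the sign of the derivative through three lemmas on
logarithms and entropies. This article proves the theorem by multiplying two
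one-line inequalities, both instances of the concavity of $u\mapsto u^r$ for
$0<r<1$. The argument covers all exponents in $(1,\infty]$. It also recovers the
pointwise form of the theorem and sharpens the accompanying bound on the
coefficient of variation.
\end{abstract}

\section{Introduction}\label{sec:intro}
A planner who divides work or cost among several agents usually wants the total
to be small and the shares to be comparable. One way to reconcile these aims is
to minimize the total subject to a convex constraint on the spread of the shares.
When several such constraints are available, the planner needs to know how their
feasible sets compare, since an inclusion between the sets orders the optimal
costs for every objective at once. This article concerns that comparison for the
$(\varepsilon,p)$-fairness constraints of \cite{bds}.

\subsection{Literature Review}\label{subsec:lit}
Two lines of work bear on the result.

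The first is the modeling of fairness in optimization, surveyed in \cite{ch}.
Sundar, Deka and Bent \cite{sdb} proposed $\varepsilon$-fairness, a second-order
cone constraint that compares the $\ell_1$- and $\ell_2$-norms. Bhadoriya, Deka
and Sundar \cite{bds} replaced $\ell_2$ by $\ell_p$. Their main theorem
\cite[Theorem~2]{bds} says that, for $\varepsilon\in(0,1)$, the feasible sets
indexed by the integers $p\geqslant2$ are strictly nested. They solve the
constraint for $\varepsilon$ and prove that the resulting quotient decreases in
$p$ \cite[Proposition~4]{bds}. To do so, they express its logarithmic derivative
through the Shannon entropy of an auxiliary distribution, bound that entropy by a
R\'enyi entropy, and use the monotonicity of $-\ln t/(1-t)$
\cite[Appendix~A]{bds}. We know of no other proof in the literature.

The second is the classical theory of means \cite[Chapter~II]{hlp}. For a
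probability vector $\bm x$, the quantity $\|\bm x\|_p^{p/(p-1)}$ is a weighted
power mean and is therefore non-decreasing in $p$. This fact is a case of the
H\"older interpolation inequality. It is also known as the monotonicity of
R\'enyi entropies \cite{renyi}, of Hill's diversity numbers \cite{hill,leinster},
and of numerical sparsity \cite[Section~1.2.3]{lopes}. It is one of our two
inequalities, namely \eqref{eq:norm}, and the proof we give of it is the standard
one. Sharp relations between R\'enyi entropies of two orders are also known
\cite{harremoes,si}, but we do not need them.

\subsection{Contributions}\label{subsec:contrib}
The contribution is a simpler proof of \cite[Theorem~2]{bds}. Instead of solving
for $\varepsilon$, we keep the constraint as a product of a coefficient and a
norm. As noted in \cite{bds}, the coefficient is a convex combination of two
numbers. Our observation is that it therefore obeys the same interpolation
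inequality as the norm, with the same exponent, so that the two inequalities can
be multiplied. The proof needs no derivative, logarithm or entropy, and it uses
no result of \cite{bds}. It applies to all real exponents greater than $1$ and to
the linear model $p=\infty$.

\section{Model Development}\label{sec:model}
We first fix notation. Let $n\geqslant2$ (for $n=1$ all the models coincide), and
let
\[
  \Delta_n\triangleq\Bigl\{\bm x\in\mathbb R^n_{\geqslant0}:\sum_i x_i=1\Bigr\}.
\]
This simplex has vertices $\bm e_1,\dots,\bm e_n$ and center $\frac1n\bm e$,
where $\bm e=(1,\dots,1)$. For $p\in(1,\infty]$, with $1/\infty=0$, put
\[
  D_p\triangleq n^{1-1/p}-1>0 .
\]

\begin{definition}[\cite{bds}]\label{defn:fair}
For $\varepsilon\in[0,1]$ and $p\in(1,\infty]$, the set of normalized \emph{at
least $(\varepsilon,p)$-fair} vectors is
\[
  \mathcal Y(\varepsilon,p)\triangleq
  \{\bm x\in\Delta_n:\Phi_{\varepsilon,p}(\bm x)\leqslant1\},
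  \qquad\text{where}\qquad
  \Phi_{\varepsilon,p}(\bm x)\triangleq(1+\varepsilon D_p)\,\|\bm x\|_p .
\]
\end{definition}

\begin{remark}[Normalization]
In applications one imposes $\Phi_{\varepsilon,p}(\bm x)\leqslant\|\bm x\|_1$ on
$\bm x\in\mathbb R^n_{\geqslant0}$. The solutions form a cone
$\mathcal X(\varepsilon,p)$ whose intersection with $\Delta_n$ is
$\mathcal Y(\varepsilon,p)$. Inclusions between the sets $\mathcal Y$, strict or
not, are thus equivalent to the same inclusions between the cones.
\end{remark}

Our only tool is the strict concavity of $u\mapsto u^r$ on $[0,\infty)$ for
$0<r<1$, in the form of Jensen's inequality. For weights $w_i\geqslant0$ with sum
$1$ and values $u_i\geqslant0$,
\begin{equation}\label{eq:jensen}
  \sum_i w_i\,u_i^{\,r}\;\leqslant\;\Bigl(\sum_i w_i\,u_i\Bigr)^{r},
\end{equation}
and the inequality is strict unless all values of positive weight are equal.

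\section{Theoretical Properties}\label{sec:theory}
Section~\ref{subsec:strict} contains the entire proof of the main theorem.
Section~\ref{subsec:level} deduces its pointwise form, and
Section~\ref{subsec:cv} records a consequence for the coefficient of variation.

\subsection{Strict Inclusion Property}\label{subsec:strict}
The theorem rests on a direct comparison of two constraint functions.

\begin{proposition}\label{prop:key}
Let $1<p<q\leqslant\infty$ and $\varepsilon\in(0,1)$, and set
$\lambda\triangleq\frac{1-1/p}{1-1/q}\in(0,1)$. Then
\begin{equation}\label{eq:key}
  \Phi_{\varepsilon,p}(\bm x)\;<\;\Phi_{\varepsilon,q}(\bm x)^{\lambda}
  \qquad\text{for every }\bm x\in\Delta_n .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:jensen} with weights $1-\varepsilon,\ \varepsilon$ and the distinct
values $1,\ n^{1-1/q}$,
\begin{equation}\label{eq:coef}
  1+\varepsilon D_p
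  \;=\;(1-\varepsilon)\,1^{\lambda}+\varepsilon\,\bigl(n^{1-1/q}\bigr)^{\lambda}
  \;<\;(1+\varepsilon D_q)^{\lambda}.
\end{equation}
For $q<\infty$, by \eqref{eq:jensen} with weights $x_i$ and values $x_i^{q-1}$,
\begin{equation}\label{eq:norm}
  \|\bm x\|_p^p
  \;=\;\sum_i x_i\,\bigl(x_i^{q-1}\bigr)^{\frac{p-1}{q-1}}
  \;\leqslant\;\Bigl(\sum_i x_i^{q}\Bigr)^{\frac{p-1}{q-1}}
  \;=\;\|\bm x\|_q^{p\lambda}.
\end{equation}
For $q=\infty$ this bound reads $\sum_i x_i\,x_i^{p-1}\leqslant\max_i x_i^{p-1}$,
which holds because $\sum_i x_i=1$. Multiplying \eqref{eq:coef} by the $p$-th
root of \eqref{eq:norm} gives \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:main}
If $1<p<q\leqslant\infty$ and $\varepsilon\in(0,1)$, then
$\mathcal Y(\varepsilon,q)\subsetneq\mathcal Y(\varepsilon,p)$.
\end{theorem}

\begin{proof}
By \eqref{eq:key}, $\Phi_{\varepsilon,q}(\bm x)\leqslant1$ implies
$\Phi_{\varepsilon,p}(\bm x)<1$. This proves the inclusion. It also shows that
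any $\bm x\in\Delta_n$ with $\Phi_{\varepsilon,p}(\bm x)=1$ lies in
$\mathcal Y(\varepsilon,p)\setminus\mathcal Y(\varepsilon,q)$. By continuity, the
segment from $\frac1n\bm e$ to $\bm e_1$ contains such a point, since
\[
  \Phi_{\varepsilon,p}\bigl(\tfrac1n\bm e\bigr)
  =\frac{1+\varepsilon D_p}{1+D_p}
  \;<\;1\;<\;
  1+\varepsilon D_p=\Phi_{\varepsilon,p}(\bm e_1). \qedhere
\]
\end{proof}

The case of integers $2\leqslant p<q$ is \cite[Theorem~2]{bds}.

\begin{remark}[Connection to the original proof]
For finite $p$, the argument can be summarized by the identity
\[
  \Phi_{\varepsilon,p}(\bm x)^{\frac p{p-1}}
  =\Bigl((1-\varepsilon)\,1^{1-1/p}+\varepsilon\,n^{1-1/p}\Bigr)^{\frac1{1-1/p}}
   \cdot\Bigl(\sum_i x_i\,x_i^{p-1}\Bigr)^{\frac1{p-1}} .
\]
Both factors are power means whose orders grow with $p$. Lemmas~1 and~2 of
\cite{bds} can be read as sign conditions on the derivatives of these two
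factors. Comparing the factors directly at $p$ and $q$ removes the need to
compute or estimate those derivatives.
\end{remark}

\subsection{Monotonicity of the Fairness Level}\label{subsec:level}
The fairness level of $\bm x\in\Delta_n$ in the $p$-th model is the value of
$\varepsilon$ at which $\Phi_{\varepsilon,p}(\bm x)=1$, namely
\[
  \varepsilon_p(\bm x)\triangleq\frac{1-\|\bm x\|_p}{D_p\,\|\bm x\|_p}.
\]
Its strict monotonicity for $p\geqslant2$ is \cite[Proposition~4]{bds}. We did
not need that statement above, but it too follows from \eqref{eq:key}.

\begin{corollary}\label{cor:level}
If $\bm x\in\Delta_n\setminus\{\bm e_1,\dots,\bm e_n,\frac1n\bm e\}$, then
$p\mapsto\varepsilon_p(\bm x)$ is strictly decreasing on $(1,\infty]$.
\end{corollary}

\begin{proof}
Let $1<p<q\leqslant\infty$ and $\varepsilon=\varepsilon_p(\bm x)$. Some $x_i$
lies in $(0,1)$, so $\|\bm x\|_p^p<\sum_i x_i=1$. The $x_i$ are not all equal, so
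\eqref{eq:jensen} with weights $1/n$, values $x_i^p$ and $r=1/p$ gives
$1<(1+D_p)\|\bm x\|_p$. These two bounds say that $\varepsilon\in(0,1)$. Since
$\Phi_{\varepsilon,p}(\bm x)=1$, Proposition~\ref{prop:key} yields
$\Phi_{\varepsilon,q}(\bm x)>1$, that is, $\varepsilon_q(\bm x)<\varepsilon$.
\end{proof}

\subsection{Bound on the Coefficient of Variation}\label{subsec:cv}
The entries of $\bm x\in\Delta_n$ have mean $1/n$, so their coefficient of
variation satisfies $\mathrm{CV}(\bm x)^2=n\|\bm x\|_2^2-1$. In
\cite[Proposition~2]{bds}, this quantity is bounded on $\mathcal Y(\varepsilon,q)$
by
\[
  B_q(\varepsilon)\triangleq\Bigl(\frac{1+D_q}{1+\varepsilon D_q}\Bigr)^2-1 .
\]
Inequality \eqref{eq:norm}, which does not involve $\varepsilon$, improves that
bound whenever $q>2$ and $\varepsilon<1$.

\begin{corollary}\label{cor:cv}
Let $2<q\leqslant\infty$, $\varepsilon\in[0,1]$ and
$\lambda=\frac{1}{2(1-1/q)}<1$. Every $\bm x\in\mathcal Y(\varepsilon,q)$
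satisfies
\[
  \mathrm{CV}(\bm x)^2\;\leqslant\;\bigl(1+B_q(\varepsilon)\bigr)^{\lambda}-1 .
\]
The bound is attained if $1+\varepsilon D_q=k^{1-1/q}$ for some
$k\in\{1,\dots,n\}$.
\end{corollary}

\begin{proof}
Using \eqref{eq:norm} with $p=2$, then the constraint, and then
$n=(1+D_q)^{2\lambda}$, we get
\[
  n\|\bm x\|_2^2\;\leqslant\;n\|\bm x\|_q^{2\lambda}
  \;\leqslant\;n\,(1+\varepsilon D_q)^{-2\lambda}
  \;=\;\bigl(1+B_q(\varepsilon)\bigr)^{\lambda}.
\]
If $1+\varepsilon D_q=k^{1-1/q}$, a vector with $k$ entries equal to $1/k$ and
the others zero lies in $\mathcal Y(\varepsilon,q)$ and makes every term of this
chain equal to $n/k$.
\end{proof}

For example, with $n=5$, $q=\infty$ and $\varepsilon=1/2$, the bound on
$\mathrm{CV}(\bm x)^2$ falls from $16/9$ to the exact maximum $2/3$.

\section{Conclusion}\label{sec:conclusion}
The strict nesting of the $(\varepsilon,p)$-fairness models follows from the
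concavity of a power function, applied once to the coefficient of the constraint
and once to its norm. The resulting inequality
$\Phi_{\varepsilon,p}<\Phi_{\varepsilon,q}^{\lambda}$ gives the inclusion, its
strictness, and the monotonicity of the fairness level for all exponents in
$(1,\infty]$. In particular, for each $\varepsilon\in(0,1)$, the linear model is
the most restrictive member of the family.

\end{document}
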